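# The computational complexity of multi-level linear programs with one constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multi-level linear programs whose only constraint, apart from bounds on the variables, is $\sum X_i\le W$. The players share one objective, except that each multiplies the other players' terms by a fixed rational $\beta$, $0<\beta<1$. When the number of levels is part of the input and the data are in binary, these programs are PSPACE-complete, even with at most three variables per player and a unique solution. It follows that finding the consistent plan of a quasi-hyperbolic consumer with one asset and period-dependent concave piecewise linear utilities is PSPACE-hard.

## 1 Introduction

The class PSPACE consists of the problems solvable with polynomial memory. It contains every level $\Sigma^p_L$ of the polynomial-time hierarchy [15]. Near the other end of the scale is the continuous knapsack problem, a linear program with one constraint, which is solved by sorting.

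Jeroslow [6] proved that $(L+1)$-level linear programs are $\Sigma_L^p$-hard, and Blair [2] that this remains true when solutions are unique. Sugishita and Carvalho supplied the matching upper bound [18] and classified feasibility and attainment [19]. They also showed that bilevel programs stay hard when the leader has one variable [17]. These constructions all use many constraints. In [2] the players affect one another only through a single knapsack equation, but two more rows per variable are needed to force integer choices, and the players form two teams with opposite aims. On the positive side, a continuous bilevel knapsack problem is solved in polynomial time in [3].

One might hope that the difficulty disappears once the extra rows and the opposed aims are removed. Consider the constraints

$$\sum_{i\in I}X_i\le W,\qquad 0\le X_i\le b_i. \tag{1}$$

The set $I$ is partitioned into $I_1,\dots,I_L$. Player $j$ controls the $X_i$ with $i\in I_j$, and the players move in the order $L,L-1,\dots,1$. The objective of player $j$ is

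$$\max\ \sum_{i\in I_j}p_iX_i+\beta\sum_{i\notin I_j}p_iX_i, \tag{2}$$

where all $p_i>0$. If $\beta=1$, this is the continuous knapsack problem. If $L$ is fixed, we will see that it is solvable in polynomial time.

We show that for every fixed rational $\beta\in(0,1)$, with $L$ part of the input, the problem is PSPACE-complete. It is PSPACE-hard even to tell whether the first player takes more than 99% of $W$ or less than 1%, or to approximate the optimal value within a polynomial factor. Our programs have only one subgame perfect outcome, so the hardness does not come from a rule for breaking ties.

Program (1)–(2) is also the piecewise linear case of a standard model in economics: the consumer of Strotz [16], Phelps and Pollak [13] and Laibson [9], who divides one stock of wealth among $L$ periods and foresees his own bias toward the present. Backward induction in such models is known to be numerically fragile [10]. On an explicitly given graph, the plan of such an agent is easy to find [7]; NP-hardness has been obtained by adding a second bias [8]. We know of no earlier hardness result for the model (1)–(2). In Section 4 we show that it stays PSPACE-complete with the same utility function in every period, provided the long-run discount factor is at most $\beta^4$.

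The proof treats the exponentially many jumps of a function of one variable as the cells of a parallel computer. That repeated doubling of a parallel computer leads to PSPACE is an old idea [14, 12]. One-variable value functions with exponentially many pieces are used for a different problem in [4]. Like [2], we use numbers of exponential magnitude and players who optimize exactly. We make no claim about unary data.

## 2 A Problem on Words as Hard as Polynomial Space

We start from the game of [2], with no bound on the number of turns.

> **THE KNAPSACK GAME:** Natural numbers $u,a_1,\dots,a_n$ are given, and each $a_m$ belongs to one of two teams. For $m=n,\dots,1$ in turn, the owner of $a_m$ accepts or rejects it. The first team wins if the accepted numbers sum to $u$. Can it force a win?

The reduction from quantified satisfiability in [2, Corollary 2] takes polynomial time however many turns there are, so this game is PSPACE-hard by [15]. See also [5].

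We will convert the game into a problem about words. A *word* is a finite sequence of *letters*. Each letter has a *class*, which is a positive integer, and a *content*, which is a rational number. Let $\xi_k$ be the content of the $k$th letter.

To *move class $i$ by a function $f$*, put $e_k=f(\xi_k)$ if the $k$th letter has class $i$, and $e_k=0$ otherwise, with $e_0=0$. Then simultaneously replace every $\xi_k$ by

$$\xi_k+e_k-e_{k-1}. \tag{3}$$

We call $e_k$ the *shift* of the $k$th letter. One may picture the letters as adjacent intervals, with $e_k$ the displacement of a right endpoint.

> **THE DOUBLING PROBLEM:** Starting from the empty word, perform a given sequence of the following operations.
>
> OPEN: Let $j$ be the least class not yet used. Insert a letter of class $j$ and content 0 at the front of the word and after every letter.
>
> PUSH$(i,\lambda,h)$, where $0<\lambda\le1$: Move class $i$ by the function $\lambda(\xi-h)^+$.
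>
> CLOSE: Let $j$ be the most recently opened class that has not been closed. Every letter of class less than $j$ absorbs the letter of class $j$ that follows it, and their contents are added.
>
> The first operation is an OPEN which is never closed, and every other OPEN is closed. Does the last letter finish with content greater than a given number $\gamma$?

By induction, an OPEN and its matching CLOSE restore the original sequence of classes, except that one letter of each new class is left at the front. In particular, the letters which a CLOSE is to absorb are always in place. At the end, the last letter has class 1 and there is exactly one letter of each other class.

A *routine* for a move is a sequence of operations, with its OPENs and CLOSEs matched, whose effect is that move together with the addition of letters of new classes at the front.

We will use the following observation twice. Suppose we perform one or two OPENs, then some moves of the classes present at that point, and then the matching CLOSEs. Each original letter absorbs the new letters after it, so the shifts inside this group cancel. The net effect on the original letters is therefore (3), where $e_k$ is the total shift of the last letter in the $k$th group, and $e_0$ is the total shift of the letter just before the first group. This remains true if the moves are performed by routines, since the letters they leave at the front are not shifted by the later moves.

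**Lemma 1** *Let $f$ be a continuous piecewise linear function on $[-R,R]$, with rational data. In polynomial time we can construct a routine that moves class $i$ by $f$ in every word whose class $i$ contents lie in $[-R,R]$.*

Proof: Suppose we can perform a sequence of moves of class $i$ that would change the content of an isolated letter from $\xi$ to $\xi+g(\xi)$. We first show how to move class $i$ by $-(2^m-1)g$.

OPEN a class $B$ and perform that sequence. No two class $i$ letters are now adjacent, so the $B$ letter after a class $i$ letter receives the content $\eta=-g(\xi)$. The other $B$ letters have $\eta=0$. Next perform $m$ operations PUSH$(B,1,h)$, each with $h$ at most every $B$ content. (If the $B$ contents are bounded in absolute value by $H$, take $h=-H$; the next bound is $3H$.) Each of these doubles the $B$ contents and adds a constant. Thus the total shift of a $B$ letter is $(2^m-1)\eta$ plus a constant common to all $B$ letters. Now CLOSE. The constant cancels in (3), which leaves the required move.

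Taking $m=1$, we can now move by $\lambda(\xi-h)^+$ for every $\lambda\in[-1,1]$, on any bounded range.

Given $f$, choose $m\ge1$ so that $g=-f/(2^m-1)$ has slopes in $[-\frac13,\frac13]$. Extend $g$ to the left with slope $\pm\frac13$ until it reaches 0, and by 0 from there on. Let $t_1<t_2<\cdots$ be the breakpoints of $\Phi(\xi)=\xi+g(\xi)$. Let $\rho_l$ be the slope of $\Phi$ just after $t_l$, with $\rho_0=1$. Then $\Phi$ is the result of applying, for $l=1,2,\dots$ in turn, the maps

$$\xi\mapsto\xi+(\rho_l/\rho_{l-1}-1)\,(\xi-\Phi(t_l))^+ .$$

The coefficients lie in $[-\frac12,1]$, so we can perform these moves. The first part of the proof then gives the move by $f$. □

**Corollary 2** *From a Knapsack Game we can construct in polynomial time a Doubling Problem in which the last content finishes above $\gamma$ if the first team wins, and below $\gamma$ if it loses.*

Proof: For integers $\xi$, let $f_0(\xi)=1$ if $\xi=1$, and $f_0(\xi)=0$ otherwise. Let

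$$f_m(\xi)=f_{m-1}(\xi)\circ_m f_{m-1}(\xi-a_m),$$

where $\circ_m$ is maximum if $a_m$ belongs to the first team, and minimum otherwise. The first team wins exactly when $f_n(u+1)=1$. Also $f_m(\xi)=0$ for $\xi\le0$.

Let $R=u+1+\sum a_m$ and $K=3R$. We construct a routine that moves any given class $i$ by $Kf_m$, provided its contents are integers between $-(a_{m+1}+\dots+a_n)$ and $u+1$. For $m=0$, apply Lemma 1 to $K(1-|\xi-1|)^+$.

For $m>0$, OPEN a class $C$ and then a class $B$. This puts a triple of letters, of classes $B,C,B$, at the front and after every original letter. Consider the triple after a class $i$ letter of content $\xi$. Write $a=a_m$, $\mu=f_{m-1}(\xi)$ and $\nu=f_{m-1}(\xi-a)$, and perform the following moves.

| Class moved | Function of $t$ | Resulting contents of the triple |
|---|---|---|
| $i$ | $-2t$ | $2\xi,\quad 0,\quad 0$ |
| $B$ | $-t/2$ | $\xi,\quad \xi,\quad 0$ |
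| $C$ | $a-t$ | $\xi,\quad a,\quad \xi-a$ |
| $B$ | $Kf_{m-1}(t)$ | $\xi+K\mu,\quad a-K\mu,\quad \xi-a+K\nu$ |
| $C$ | $2(t-a)$ | $\xi+K\mu,\quad a-3K\mu,\quad \xi-a+K(2\mu+\nu)$ |

Every other triple behaves as in the case $\xi=0$. Hence all $B$ contents are in the required range when the routine for $m-1$ is used.

The four intervals of radius $R$ around $0,K,2K,3K$ are disjoint. So there is a continuous piecewise linear function which, for all $\mu,\nu\in\{0,1\}$, equals $K((\mu\circ_m\nu)-\nu)$ within distance $R$ of $K(2\mu+\nu)$. Move $B$ by this function and CLOSE twice. The total shift of the last letter of our triple is $Kf_m(\xi)$. For every other triple it is $Kf_m(0)=0$. This is the required move.

The routine for $m$ uses the routine for $m-1$ only once. Its other five moves come from Lemma 1, on $[-10R,10R]$. Thus the routine for $n$ has polynomial size.

Finally, OPEN class 1, move it by the constant $u+1$, and move it by $Kf_n$. Take $\gamma=u+1+K/2$. □

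## 3 A one-constraint multi-level LP as hard as polynomial space

Fix a rational $\beta\in(0,1)$. We assume the $p_i$ within each $I_j$ are distinct, since variables with equal coefficients can be combined. We use the usual optimistic definition [18]: each player optimizes over his own variables and over the optimal solutions of the problem left to his successors.

If player $j$ takes a total of $c$, he fills his variables in order of decreasing $p_i$. Write $\beta U_j(c)$ for the resulting value of $\sum_{i\in I_j}p_iX_i$. The function $U_j$ is strictly increasing, concave and piecewise linear, with $U_j(0)=0$. Every such function arises in this way, with one variable per piece.

Let $V_0=0$. If player $j$ receives the budget $w$ and passes $s\ge0$ to his successors, we call

$$U_j(w-s)+V_{j-1}(s) \tag{4}$$

his *payoff*. Let $M_j(w)$ be its maximum over feasible $s$, and let $s_j(w)$ be the largest maximizer. Put

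$$V_j(w)=M_j(w)-(1-\beta)\,U_j(w-s_j(w)). \tag{5}$$

Thus $V_j(w)$ is the part of $\sum p_iX_i$ due to players $j,\dots,1$ when they follow the rules $s_j,\dots,s_1$. By (5), the largest maximizer is the one that all earlier players prefer. Hence these rules give an optimal solution of (1)–(2), with value $\beta M_L(W)$. They also form a subgame perfect equilibrium.

Two preliminary results deal with the upper bound and with ties. The monotonicity argument in the first is familiar from bequest games [1, 11].

**Lemma 3** *The maximum of (4) is attained, and each $V_j$ is nondecreasing, right-continuous and piecewise linear. The solution given by the rules $s_j$ can be computed in polynomial space, and in polynomial time if $L$ is fixed.*

Proof: Scale the data so that $W$, $b_i$, $p_i$ and $p_i/\beta$ are integers. Let $\Delta$ be the product of the positive differences among the numbers $0,p_i,p_i/\beta$. Call the multiples of $\Delta^{-j}$ *grid $j$*. We show by induction that $V_j$ is nondecreasing, and that on each interval $[m\Delta^{-j},(m+1)\Delta^{-j})$ it is affine, with slope 0 or some $p_i$ and with constant term in grid $j$.

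By the induction hypothesis, (4) is upper semicontinuous in $s$, so $s_j(w)$ exists. It is nondecreasing in $w$. Indeed, suppose $w<w'$ and $s=s_j(w)>s'=s_j(w')$. Both choices are then feasible at both budgets, and concavity gives

$$U_j(w'-s)-U_j(w'-s')\ \ge\ U_j(w-s)-U_j(w-s').$$

So $s$ is also a maximizer at $w'$, a contradiction.

A largest maximizer cannot be interior to an interval on which (4) is affine. So there are two kinds of candidate. Either $w-s$ is a fixed breakpoint or endpoint of $U_j$, or $s$ is a fixed point of grid $j-1$ and $w-s$ is below the player's total capacity. On a half-open interval of grid $j-1$, each candidate is feasible everywhere or nowhere. Its payoff is affine in $w$, with slope among $0,p_i,p_i/\beta$ and constant term in grid $j-1$.

Two such payoffs can cross only on grid $j$, so one candidate is selected throughout each open interval of grid $j$. This candidate is also a maximizer at the left endpoint. Since $s_j$ is nondecreasing, it is the largest maximizer there. This gives the stated form of $V_j$. Since $M_j$ is nondecreasing and $w-s_j(w)$ jumps only downward, (5) shows that $V_j$ jumps only upward. The induction is complete.

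If $w$ is in grid $L$, so is $s_j(w)$. We can therefore try all grid points in a recursion of depth $L$, using polynomial space.

Finally, candidates of the second kind are needed only at 0 and the actual breakpoints of $V_{j-1}$. So an explicit description of $V_j$ is obtained from one of $V_{j-1}$ in polynomial time, which settles the case of fixed $L$. □

**Lemma 4** *Suppose that, for every $j$, (4) has a unique maximizer for all but finitely many $w\le W$. Suppose also that for $j=L$, $w=W$ the maximizer is unique and less than $W$. Then all subgame perfect equilibria in pure strategies produce the same $X$.*

Proof: We claim that, whenever player $j$ receives $w$, the equilibrium contribution of players $j,\dots,1$ to $\sum p_iX_i$ is at most $V_j(w)$. Equality holds only for the play prescribed by $s_j,\dots,s_1$, and it does hold for all $w$ outside a finite set $E_j$.

Assume this for $j-1$. Then the equilibrium payoff of player $j$ is at most $M_j(w)$.

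If $s_j(w)<w$ or $w\notin E_{j-1}$, he can come arbitrarily close to $M_j(w)$ by passing $s_j(w)$ or slightly more, because $V_{j-1}$ is right-continuous. So his payoff is $M_j(w)$. He must then fill his variables in the proper order and pass a maximizer $s$, and his successors must contribute $V_{j-1}(s)$. By (5), the total is at most $V_j(w)$, with equality exactly when $s=s_j(w)$.

In the remaining case $s_j(w)=w$, so $V_j(w)=M_j(w)$. The total is at most his payoff, and it reaches $V_j(w)$ only if he takes nothing and his successors contribute $V_{j-1}(w)$.

The claim follows, with $E_j$ consisting of $E_{j-1}$ and the budgets at which player $j$ has a tie. For $j=L$, $w=W$ the first case applies and gives equality. □

We now simulate the Doubling Problem. The players are introduced in the order $1,2,\dots$, so the computation runs along with the backward induction. We specify each $U_j$ on $[0,\infty)$; in the final program its last variable has the bound $W$.

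It is convenient to write vectors of the plane as

$$\langle x,y\rangle= x(1,\beta)+y(1,1).$$

For $\lambda>0$, let $\ell_{\lambda,h}$ be the affine function whose graph is $\{\langle x,y\rangle\mid y=\lambda x+h\}$. Its slope is $(\beta+\lambda)/(1+\lambda)$, which lies strictly between $\beta$ and 1. The height of $\langle x,y\rangle$ above this line is

$$\frac{1-\beta}{1+\lambda}\,(y-\lambda x-h). \tag{6}$$

A *menu* is a finite sequence of points $P_k=(z_k,v_k)$, starting with $P_0=(0,0)$, whose consecutive differences have the form $\langle x,y\rangle$ with $x,y>0$. A function $V$ *offers* the menu if

$$V(z_k)=v_k,\qquad V(s)\le v_k+\beta(s-z_k)\quad\text{for } z_k\le s<z_{k+1}. \tag{7}$$

For the last point we take $z_{k+1}=\infty$.

Suppose the Doubling Problem has $T$ operations and $r$ classes. Let $G$ be $3^T$ times the largest of $1$, $|\gamma|$ and the numbers $|h|$ in its PUSH operations. Then $G$ bounds the absolute value of every content that occurs. Choose an integer $q$, and define $\epsilon$ and $d_i$, as follows:

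$$q\ge\frac{100}{\beta(1-\beta)},\qquad \epsilon=\frac{q^{-4r}}{G},\qquad d_i=\langle q^{-2i},q^{-i}\rangle. \tag{8}$$

Note that $q\ge400$. Each class $i$ has a current vector $N_i=\langle x_i,y_i\rangle$, which is $d_i$ when the class is opened. When a later class $j$ is opened we subtract $d_j$ from $N_i$. When class $i$ absorbs class $j$ we add it back.

We identify a letter of class $i$ and content $\xi$ with the vector $N_i+\langle\epsilon\xi,0\rangle$. If $\langle x,y\rangle$ is this vector, or $N_i$ itself, then

$$|xq^{2i}-1|\le .01,\qquad |yq^{i}-1|\le .01. \tag{9}$$

So letters of later classes are much shorter and are steeper. This is what lets a concave function single out one class.

A menu *represents* a word if its consecutive differences are the letters of the word. The function $V_0$ offers the one-point menu, which represents the empty word.

**Lemma 5** *Suppose the current function $V$ offers the menu representing the current word. Each operation can be simulated by adding players, so that this remains true afterwards. A PUSH needs one player, a CLOSE fewer than $r$, and an OPEN three. Each new player has at most three variables and has ties at only finitely many budgets.*

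Proof: Let the next player have a function $U$ with all slopes greater than $\beta$. By (7), he passes one of the $z_k$. If $g=(g_1,g_2)=P_k-P_{k-1}$ and his budget is $z_k+t$, $t\ge0$, the advantage of $P_k$ over $P_{k-1}$ is

$$D_g(t)=g_2+U(t)-U(g_1+t). \tag{10}$$

By concavity this is nondecreasing in $t$. Whenever $U(t)=t$, it is the height of $g+\langle0,t\rangle$ above the graph of $U$. In particular, if $g$ is strictly above the graph, then $P_k$ is strictly preferred to $P_{k-1}$ whenever it is affordable.

If the slopes of $U$ are also at most 1, then on an interval of budgets where he passes $z_k$, the new function $v_k+\beta U(w-z_k)$ has slopes at most $\beta$, as (7) requires.

*PUSH$(i,\lambda,h)$.* Let $\tau=3\epsilon G$ and $H=y_i-\lambda(x_i+\epsilon h)$, and take

$$U(z)=\min\{z,\ \ell_{2q^i,\tau}(z),\ \ell_{\lambda,H}(z)\}.$$

We have $.9q^{-i}<H<1.1q^{-i}$, so $U(z)=z$ exactly on $[0,\tau]$.

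By (9), a letter $\langle x,y\rangle$ of class less than $i$ has $y-\lambda x>.9q^{1-i}>H$. A letter of class greater than $i$ has $y-2q^ix>.9q^{-r}>\tau$. By (6), all these letters are strictly above the graph of $U$. A letter of class $i$ has

$$y-\lambda x-H=-\epsilon\lambda(\xi-h),$$

so it too is strictly above the graph if $\xi<h$.

If $\xi\ge h$, put $c=\epsilon\lambda(\xi-h)$, which is less than $\tau$. The point $\langle x,y+c\rangle$ is on the third line and below the other two, so $D_g(c)=0$. Since every letter has horizontal length greater than $\tau$, $D_g$ is strictly increasing on $[0,\tau]$.

In all cases, then, the player changes from $P_{k-1}$ to $P_k$ at the budget $z_k+\epsilon e_k<z_{k+1}$, where $e_k$ is the shift prescribed by the PUSH. There are no ties at other budgets. The new function offers the menu with points $P_k+\langle\epsilon e_k,0\rangle$, which agrees with (3).

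*CLOSE of class $j$.* At this time $N_j=d_j$. We use one player for each class $i<j$, in turn, to make that class absorb its neighbors. Let $\kappa=(y_i+q^{-j}/2)/x_i$, so that $1<\kappa<2q^i$, and take

$$U=\min\{\ell_{\kappa,0},\ \ell_{1,2q^{-i}}\}.$$

By (9), letters of class greater than $i$ are strictly above the first line, and letters of class less than $i$ are strictly above the second.

Let $g=P_k-P_{k-1}$ have class $i$ and content $\xi$, and let the next letter $g'$ have content $\xi'$. For $g$ and $g+g'$, the values of $y-\kappa x$ are respectively

$$-q^{-j}/2-\kappa\epsilon\xi<0\qquad\text{and}\qquad q^{-j}/2-\kappa\bigl(q^{-2j}+\epsilon(\xi+\xi')\bigr)>0.$$

The signs follow from $\kappa\epsilon G<2q^{-3r}$ and $\kappa q^{-2j}<2q^{-j-1}$. The point $g+g'$ is thus above the first line, and by (9) it is below the second. Hence $U$ is linear on $[0,z_{k+1}-z_{k-1}]$.

Since $g$ is below the first line, $P_{k-1}$ is strictly better than $P_k$ at budgets in $[z_k,z_{k+1})$. At all larger budgets $P_{k+1}$ is strictly better than $P_k$. So these points $P_k$ are never chosen. Once they are deleted, every difference is strictly above the graph of $U$, and the unique choice is the last affordable point. The new function offers the menu in which each pair $g,g'$ is replaced by $g+g'$.

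*OPEN of class $j$.* We must add the point $P_k+d_j$ after every $P_k$. Put

$$\theta=\frac{1+\beta}{2},\qquad \sigma=1+\frac{1-\beta}{4},\qquad \sigma'=1+\frac{1-\beta}{2},$$

so that $\beta<\beta\sigma'<\theta<1<\sigma<\sigma'$. Write $d_j=\langle x,y\rangle$ and $Q=\langle x/2,y\rangle$. The slope of $Q$ is between $\theta$ and 1, so there are $\alpha,\alpha'>0$ with

$$Q=\alpha(1,\sigma)+\alpha'(1,\beta\sigma').$$

We add three players. Their functions have slope $\sigma/\beta$ on $[0,\alpha]$, slope $\sigma'$ on $[0,\alpha']$, and slope 1 on $[0,y]$, respectively. Each has slope $\theta$ after that.

We first show that, with a budget $w\in[z_k,z_{k+1})$, none of them passes less than $z_k$. Let $E=4q^{-j}/\beta$. Each of the three functions satisfies $\theta c\le U(c)\le\theta c+E$. The function $V$ that each player faces satisfies

$$V(z_l)=v_l,\qquad V(s)\le v_l+\theta(s-z_l)+E\quad\text{on }[z_l,z_{l+1}).$$

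For the first player this follows from (7). For the other two it follows in turn from the descriptions below. Hence passing an amount in $[z_l,z_{l+1})$, $l<k$, pays at most $v_l+\theta(w-z_l)+2E$, while passing $z_k$ pays at least $v_k+\theta(w-z_k)$. By (6), (8) and (9), every existing letter has

$$g_2-\theta g_1\ge .45(1-\beta)q^{1-j}>2E,$$

so passing $z_k$ is strictly better. We may therefore treat each interval $[z_k,z_{k+1})$ separately, with $P_k$ as the origin.

The first player takes everything. The resulting $V$ has slope $\sigma$ on $[0,\alpha]$ and slope $\beta\theta$ afterwards.

The second player divides his budget between two concave functions. He takes the first $\alpha'$, passes the next $\alpha$, and takes the rest. The resulting $V$ is continuous, with slope $\beta\sigma'$ on $[0,\alpha']$, slope $\sigma$ on $[\alpha',\alpha+\alpha']$, and slope $\beta\theta$ afterwards. Its steep piece ends at $Q$. Both players' choices are unique.

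The slopes of the third player are strictly between $\beta\sigma'$ and $\sigma$. So with budget $w$ he passes either 0 or $\min\{w,\alpha+\alpha'\}$. His function is $U(z)=\min\{z,\ell_{1,y}(z)\}$, and $Q$ is strictly below its graph. Hence $V<U$ on $(0,\alpha+\alpha']$, and at these budgets he passes 0.

At the budget $\alpha+\alpha'+t$, the advantage of $Q$ over the origin is $D_Q(t)$. This is strictly increasing on $[0,y]$. It vanishes at $t=x/2$, because $\langle x/2,y+x/2\rangle$ is on the graph of $U$. So he changes from the origin to $Q$ at that budget, and has no other tie. The new menu point is $Q+\langle x/2,0\rangle=d_j$. □

**Theorem 6** *Fix a rational $\beta\in(0,1)$. Given a Knapsack Game and an integer $q\ge100/(\beta(1-\beta))$ in binary, we can construct in polynomial time a program (1)–(2) with at most three variables per player. It has a unique optimal solution, which is the outcome of every subgame perfect equilibrium in pure strategies. Player $L$ takes more than $(1-3/q)W$ if the first team wins, and less than $3W/q$ if it loses.*

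Proof: Apply Corollary 2 and then Lemma 5. The players' functions depend only on $\beta$, $q$, $G$, $\epsilon$, the operations and the vectors $N_i$. They can be computed in polynomial time without writing down any word.

Let $(z',v')$ and $(z'',v'')$ be the last two points of the final menu. The last letter is $\langle q^{-2}+\epsilon\xi,q^{-1}\rangle$, where $\xi>\gamma$ if the first team wins and $\xi<\gamma$ otherwise. There is one letter of each other class, so (9) gives

$$v'\le z'<1.1q^{-2},\qquad q^{-1}\le v''\le z''<q^{-1}+2.2q^{-2}. \tag{11}$$

Add a final player $L$, with

$$U_L=\ell_{\kappa,0},\qquad \kappa=\frac{q^{-1}}{q^{-2}+\epsilon\gamma},$$

and let $W=q^{-1}+3q^{-2}$. All letters but the last are strictly above this line. The last is strictly below it if $\xi>\gamma$, and strictly above it if $\xi<\gamma$.

Since $U_L$ is linear, the advantages (10) are constant. So the unique best choice at $W$ is to pass $z'$ if the first team wins, and $z''$ otherwise. The stated bounds follow from (11). The optimal solution is unique by the discussion after (5), and Lemma 4 gives the statement about equilibria. □

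The winner can also be read from very rough information about the solution.

**Corollary 7** *Fix a rational $\beta\in(0,1)$, and let $L$ be part of the input. Each of the following problems about (1)–(2) is solvable in polynomial space and is PSPACE-hard, even for programs with at most three variables per player and a unique solution:*

1. *Given that player $L$ takes either more than $.99W$ or less than $.01W$, decide which.*

2. *Decide whether the optimal value is at least a given number.*

3. *Approximate the optimal value within a factor bounded by a fixed polynomial in the size of the program.*

Proof: The upper bounds come from Lemma 3. The first part follows from Theorem 6, since $q\ge400$.

For the others, note that $V_L$ in that theorem offers the final menu, with its last point removed exactly when the first team wins. Choose the least $k$ with $\theta^k\le1/q$, and add $k$ more players, with functions $U(c)=\theta^lc$ for $l=1,\dots,k$. Between menu points, the $l$th of these faces slopes at most $\beta\theta^{l-1}<\theta^l$, while every letter has slope greater than $\theta$. So each of them passes the last affordable point, and the solution remains unique.

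By (11), the optimal value is at least $\beta/q$ if the first team loses. If it wins, the value is at most $\beta(v'+\theta^kW)<3\beta/q^2$. The ratio exceeds $q/3$, and $q$ may be exponential in the size of the game. □

## 4 A consumer with the same utility in every period

In the textbook version of the model there is a single increasing concave function $F$ and a discount factor $\delta$. A stock of wealth is divided into consumptions $C_t\ge0$. In period $t$ the consumer maximizes

$$F(C_t)+\beta\sum_{t'>t}\delta^{t'-t}F(C_{t'}), \tag{12}$$

foreseeing his later choices and breaking ties in favor of saving. We obtain hardness here by making each period use a different part of $F$.

**Theorem 8** *Fix rationals $\beta\in(0,1)$ and $0<\delta\le\beta^4$. Given a piecewise linear $F$, the initial wealth, and the number of periods in unary, it is PSPACE-complete to decide whether first-period consumption exceeds a given number.*

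Proof: Number the periods backward as players $L,\dots,1$. After rescaling, (12) is a program (1)–(2) in which player $j$ contributes $\delta^{-j}F(C_j)$, up to a constant. So Lemma 3 gives the upper bound.

For hardness, take the functions $U_j,V_j,M_j,s_j$ of Theorem 6, on all of $[0,\infty)$. Put $\Lambda=\beta^{-2}$. The slopes of $\beta U_j$ lie in $(\beta^2,\sigma]$, and $\sigma<1/\beta$. So the slopes of $U_j$ are less than $\Lambda$.

Call $s\ge0$ *safe* for $V$ if $V(t)<V(s)+\Lambda(t-s)$ for all $t>s$. We claim that every $s_j(w)$ is safe for $V_{j-1}$. Points of an offered menu are safe, because letters have slope less than 1. The only other case is that of the second and third players of an OPEN. For class $i$, they pass amounts $s\in[z_k,z_k+2q^{-i}]$, with $V(s)\ge v_k$. The function $V$ they face has slopes at most $\sigma$ between the points $z_l$. For $l>k$, (8) and (9) give

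$$v_l-V(s)\le z_l-z_k<\Lambda(z_l-s).$$

This proves the claim. Also, $W$ is safe for $V_L$, which is affine with slope less than 1 on $[W,\infty)$.

Let $\rho=\Lambda/(\Lambda-\sigma)$ and $W_j=\rho^{L-j}W$. On the block $[(j-1)W_0,jW_0]$, give $F$ the slopes that $\delta^j\beta U_j$ has on $[0,W_0]$. Extend the last block to infinity. Since $\delta\sigma<\beta^2$, $F$ is concave. Let the initial wealth be $W+\sum_j(j-1)W_0$.

Measure the consumption of player $j$ as $c=C_j-(j-1)W_0$, and subtract $\sum_{i\le j}(i-1)W_0$ from his budget. These quantities may now be negative. Normalize his function $\tilde U_j$ to vanish at $c=0$, and let $\tilde V_j$ be the analogue of $V_j$.

Then $\tilde U_j=U_j$ on $[0,W_0]$, and $\tilde U_j\le U_j$ beyond $W_0$. For $c<0$, the slopes of $\beta\tilde U_j$ exceed $\beta^2/\delta\ge\Lambda$. Hence, for feasible arguments of either sign,

$$\tilde U_j(c)\le\Lambda c,\qquad \beta\tilde U_j(c)\le\min\{\sigma c,\Lambda c\},\qquad \tilde V_j(w)\le\min\{\sigma w,\Lambda w\}. \tag{13}$$

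We prove two statements for all feasible $w\le W_j$, by induction on $j$.

(a) There is $t\ge\max\{w,0\}$ with $\tilde V_j(w)\le V_j(t)-\Lambda(t-w)$.

(b) If $w$ is safe for $V_j$, then $\tilde V_j(w)=V_j(w)$ and, for $j\ge1$, player $j$ passes $s_j(w)$.

The case $j=0$ is immediate. If $w<0$, then (13) gives (a) with $t=0$. So let $j\ge1$ and $w\ge0$, and suppose player $j$ passes $s$.

By (b) for $j-1$, he could obtain $M_j(w)\ge0$ by passing $s_j(w)$. By (13), his payoff is at most $\Lambda(w-s)+\sigma s$. Therefore $s\le\rho w\le W_{j-1}$. Let $t$ be given by (a) for $j-1$ and $s$.

If $t\le w$, his payoff is at most

$$U_j(w-s)+V_{j-1}(t)-\Lambda(t-s)\ \le\ U_j(w-t)+V_{j-1}(t)\ \le\ M_j(w).$$

Equality must hold throughout, so $s=t$ and $s$ maximizes (4). By the rule for ties, $s=s_j(w)$. Thus $\tilde V_j(w)=V_j(w)$, and both statements hold.

If $t>w$, then (13) shows that his payoff and $\tilde V_j(w)$ are both at most

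$$V_{j-1}(t)-\Lambda(t-w). \tag{14}$$

In particular, (14) is at least $M_j(w)\ge V_{j-1}(w)$. Replace $t$ by the largest maximizer of (14) on $[w,\infty)$. This exists by Lemma 3 and the bound $V_{j-1}(t)\le\sigma t$, and it is still greater than $w$.

Consider player $j$ of the original program with budget $t$. Passing $s'\in[w,t]$ pays at most $\Lambda(t-s')+V_{j-1}(s')\le V_{j-1}(t)$. Passing $s'<w$ pays at most $\Lambda(t-w)+M_j(w)\le V_{j-1}(t)$. So he passes everything, and $V_j(t)=V_{j-1}(t)$. This gives (a). Moreover,

$$V_j(w)\le M_j(w)\le V_j(t)-\Lambda(t-w),$$

so $w$ is not safe and (b) is vacuous. The induction is complete.

By (b) for $j=L$ and $w=W$, first-period consumption exceeds $(L-1)W_0+W/2$ exactly when the first team wins the Knapsack Game. □
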